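# Steering the Benchmark: Limits of Certified Corruption Budgets under Adaptive Item Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified corruption budget states how many corrupted records a leaderboard claim can withstand. Khosravi and Huo (2026) showed that, at a win fraction $\frac12+\delta$, it can grow by almost $\delta$ per record, even against an attacker who knows every test item. We show that no method extends this guarantee to all benchmarks that choose the next item from past outcomes. We consider win-or-lose records on independent items. The attacker knows all item values and the selection rule, and may flip outcomes in either direction.

Suppose that different steps or running scores always lead to different items. Then the attacker can condition a run of fair items on any event of probability $\pi$ about the final score, exactly in law, using at most a Poisson$(\log\frac1\pi)$ number of flips. Every valid budget therefore grows by at most $2\delta^2+O(\delta^4)$ per record. We attain $\delta^2$ when the item depends only on the step and the score. For rules that pick one of $M$ items per step and discard the rest, we determine exactly the best rate on the worst rule. It is $\delta$ for $M=1$. For each $M\ge2$ it is asymptotic to $\frac{M}{M-1}\,\delta^2/\log\frac1\delta$ as $\delta\to0$. If items wait in a fixed number of queues instead of being discarded, the rate $\delta$ returns.

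## 1 Introduction

Benchmarks increasingly adapt to the model they test. They read the outcomes so far and then select the next item (Hofmann et al., 2025; Truong et al., 2025). Benchmarks are also contaminated, sometimes by a developer who has seen every item.

Khosravi and Huo (2026) measure robustness to such a developer by the *corruption tolerance* of a claim. Except with probability $\alpha$, at every time, either the claim is correct or more records were corrupted than the published tolerance. Their certificate charges a fixed amount of evidence per altered record. With constant bets, the same charge covers an attacker who sees only the current value and one who sees the whole future. The tolerance grows at nearly the optimal rate $\delta$ in both cases.

Their guarantee against foresight requires a sequence of uncorrupted values that the attacker cannot influence. Adaptive selection removes this condition. A flip now changes which items come next, so an attacker can *steer* the test toward items that its model already wins. We ask how much tolerance any method can still certify.

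The answer depends on the selection rule, which we call the *design*. Table 1 gives the rates. Here $h$ is the binary entropy in nats, inverted on $[0,\frac12]$, and $\mathrm{KL}_\delta=\log2-h(\frac12+\delta)$.

**Table 1.** Best growth of a valid tolerance per record. The designs are defined in Section 2.

| Design | Optimal rate | As $\delta\to0$ |
|---|---|---|
| Fixed order (Khosravi and Huo) | $\delta$ | $\delta$ |
| Finitely many queues | $\delta$ | $\delta$ |
| Pyramid | from $\frac12-\sqrt{\frac14-\delta^2}$ to $\mathrm{KL}_\delta$ | from $\delta^2$ to $2\delta^2$ |
| Worst design of width $M\ge2$ | $\rho_M$ of Eq. (4) | $\frac{M}{M-1}\,\delta^2/\log\frac1\delta$ |
| Worst of all designs | $h^{-1}(\mathrm{KL}_\delta)$ | $\delta^2/\log\frac1\delta$ |

At $\delta=0.05$, in the long run, $10{,}000$ records add $500$ to the best tolerance on a fixed order. They add about $25$ to $50$ on the pyramid, and about $6$ on the worst design.

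**Contributions.** (i) On every design that separates scores, we construct an attack that reproduces the law of a better model's records exactly, at about one flip per nat of evidence. Reaching a large tolerance $b$ then needs at least of order $b/\delta^2$ records, compared with $b/\delta$ on a fixed order. (ii) On the pyramid we give a certificate that is optimal among those that use only win counts, and within a factor $2+o(1)$ of all others as $\delta\to0$. (iii) We find the exact worst-case rate at every width. Two items per step already lose all but a constant factor of what unrestricted adaptivity loses. (iv) We show that queues retain the rate $\delta$.

## 2 Problem Formulation

### 2.1 Items, designs and the null hypothesis

A *bank* is a countable set of items. Item $e$ has an uncorrupted value $X_e\in\{0,1\}$, which equals $1$ if model $i$ beats model $j$ on it. Under the *null hypothesis*, the values are independent with means at most $\frac12$. The *fair bank* has independent $\mathrm{Bern}(\frac12)$ values.

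A *history* is a finite binary string $w$, with length $|w|$ and *score* $S(w)=\sum_tw_t$. A *design* $D$ assigns to each history the next item $D(w)$, and never repeats an item along a history. We use three families.

- A design *separates scores* if $D(w)=D(w')$ implies $|w|=|w'|$ and $S(w)=S(w')$. The coarsest example is the *pyramid* $D(w)=(|w|,S(w))$. The finest is the *tree*, which gives each history its own item.
- A design has *width $M$* if the bank consists of rows of $M$ items and step $t$ uses an item of row $t$. Width $1$ is a fixed order. By convention every design has width $\infty$.
- A design has *$M$ queues* if the bank consists of $M$ ordered lists, and each step takes the first unused item of a list chosen from the history.

The *random design* of width $M<\infty$ draws $D(w)$ uniformly from row $|w|+1$, independently for each $w$, and is then fixed and published. For $M=\infty$ the term means the tree.

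### 2.2 The attacker

The attacker knows $D$ and all values $X_e$, and may randomize. It chooses the observed outcomes $W_1,W_2,\dots$. Producing a history $w$ takes

$$f(w)=\sum_{t\le|w|}\mathbf 1\{w_t\ne X_{D(w_{<t})}\}$$

flips. Write $N_t=f(W_{\le t})$ and $S_t=S(W_{\le t})$. The attacker need not act during the test, since it can alter these items in advance.

### 2.3 Corruption tolerance

**Definition 2.1** (after Khosravi and Huo). A *tolerance* is a sequence of functions $\widehat B_t=\widehat B_t(W_{\le t})\in\{-1,0,1,\dots\}$. It is *valid* for $D$ at level $\alpha\in(0,1)$ if, for every null bank and every attacker,

$$\mathbb P(\exists t:\ \widehat B_t\ge N_t)\le\alpha. \tag{1}$$

The event in Eq. (1) is a *false statement*.

Fix $\delta\in(0,\frac12)$ and put $p=\frac12+\delta$. Under $\mathbb P_\delta$ the values are independent $\mathrm{Bern}(p)$ and nobody attacks, so the records are independent $\mathrm{Bern}(p)$ on every design. The *optimal rate* $\rho^*(D,\delta)$ is the supremum of the $r$ for which some valid tolerance has $\liminf_t\widehat B_t/t\ge r$ almost surely under $\mathbb P_\delta$.

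The *betting tolerance* of Khosravi and Huo uses bets $\lambda_k\in(0,2)$, costs $c_k>0$ and positive weights $v_k$ with sum at most one. It is the largest integer $b\ge0$ with

$$\sum_kv_k\,e^{-bc_k}\prod_{s\le t}\big(1+\lambda_k(W_s-\tfrac12)\big)\ge1/\alpha, \tag{2}$$

and $-1$ if there is none. Their replacement cost is $c_k=\log\frac{2+\lambda_k}{2-\lambda_k}$.

## 3 Related Work

**Existing certificates exclude steering with foresight.** Theorem 5.1(b) of Khosravi and Huo (2026) applies on every design if the attacker sees only the current value. Their Theorem 5.1(c) allows foresight but fixes the uncorrupted sequence. Their lower bound, Theorem 5.4, limits the rate to $\delta$. Our bounds are of smaller order and concern the case that these theorems leave out. Robust sequential tests bound the corruption of each conditional law (Saha and Ramdas, 2026). Altschuler et al. (2019) study prescient contamination of bandit arms, whose samples form queues in our sense.

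**The geometry of the pyramid is known.** The design goes back to tailored testing (Lord, 1970). Its least number of flips is the *random walk web distance* of Vető and Virág (2023). They relate this distance to the model solved by Seppäläinen (1998), and prove Airy fluctuations and, in the horizontal direction, logarithmic bounds. Theorem 5.3 applies this known geometry. A distance does not limit general certificates, however, because a cheapest path may look unlike honest records. Theorem 5.1 controls the law of the whole path.

**The proofs draw on classical tools.** The attack combines rejection sampling, the exchange of paths at meeting points (Karlin and McGregor, 1959) and the theory of records (Rényi, 1962). The integral in the proof of Corollary 5.2(a) appears in channel simulation (Goc and Flamich, 2024). Theorem 5.4 follows the pattern of tree coding (Jelinek, 1969), and uses the fractional-moment method for random cascades (Kahane and Peyrière, 1976). Branching processes also describe omniscient manipulation of leader elections (Ferreira et al., 2024).

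## 4 Method: Splicing Runs and Counting Histories

### 4.1 The splicing attack

The attacker simulates many runs of the test, called *lanes*. Lane $k=1,2,\dots$ holds a history $H^k_t$ of length $t$, with score $Z^k_t$. Its *owner* is the first lane with the same score:

$$o_t(k)=\min\{j:Z^j_t=Z^k_t\}.$$

If $o_t(k)=k$, the lane reads its next item and sets $Y^k_{t+1}=X_{D(H^k_t)}$. Otherwise $Y^k_{t+1}$ is a fresh private fair coin. In both cases the lane appends this bit to its owner's history:

$$H^k_{t+1}=\big(H^{o_t(k)}_t,\ Y^k_{t+1}\big). \tag{3}$$

Given a horizon $n$ and a set $A$ of target scores, the attacker finds the first lane $\kappa$ with $Z^\kappa_n\in A$ and plays $W_{\le n}=H^\kappa_n$.

The private coins are what could force flips. Most of them are never played, because a lane drops its own past whenever it meets an earlier lane.

### 4.2 Three tolerances

Let $\ell_t=\log\big(2t(t+1)^2/\alpha\big)$.

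**The pyramid tolerance** $\widehat B^\triangle_t$ is the largest integer $b\in[0,t/2]$ with

$$S_t\ge \tfrac t2+\sqrt{b(t-b)}+\sqrt{t\ell_t/2},$$

and $-1$ if there is none.

**The width tolerance** discounts all histories at once. Let $U$ have the law of $\mathrm{Bin}(M,\frac12)/M$, with $U=\frac12$ for $M=\infty$. Define

$$\phi(u)=u(e^\theta+e^{-c})+(1-u)(1+e^{\theta-c}),\qquad \psi_M(\theta,c)=\mathbb E\log\phi(U),$$

$$R_M(x,y)=\sup_{\theta\ge0,\,c>0}\frac{\theta x-\psi_M(\theta,c)-y}{c},\qquad \rho_M=R_M(p,0). \tag{4}$$

For $x\le1$ and $y\ge0$ we have $0\le R_M\le1$. The lower bound follows from $\theta=0$ and $c\to\infty$, and the upper from $\phi\ge e^{\theta-c}$. We publish

$$\widehat B^M_t=\Big\lceil t\,R_M\Big(\frac{S_t}{t}-\sqrt{\frac{\ell_t}{2t}},\ \frac{\ell_t}{t}\Big)\Big\rceil-1 .$$

**The queue tolerance** for $M$ queues is

$$\widehat B^{\rm q}_t=\max\Big\{-1,\ \Big\lfloor S_t-\tfrac t2-\sqrt{\tfrac t2\log\big(t(t+1)^M/\alpha\big)}\Big\rfloor\Big\}.$$

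None of the three uses $\delta$.

## 5 Theoretical Guarantees

### 5.1 One flip buys one nat

**Theorem 5.1 (Price of conditioning).** *Let $D$ separate scores and let the bank be fair. Let $A\subseteq\{0,\dots,n\}$ be nonempty, and put $\pi=\mathbb P(\mathrm{Bin}(n,\frac12)\in A)$. Under the splicing attack, $W_{\le n}$ is uniform on $\{w\in\{0,1\}^n:S(w)\in A\}$, and for every $b\ge0$,*

$$\mathbb P(N_n>b)\le\mathbb P\big(\mathrm{Poisson}(\log\tfrac1\pi)>b\big).$$

The bound depends on $n$ and $A$ only through $\pi$. It is exact at $b=0$, since the unattacked run ends in $A$ with probability $\pi$. For comparison, on a fixed order, raising the score by $\delta n$ takes $\delta n$ flips, although $\log\frac1\pi$ is only about $2\delta^2n$.

**Corollary 5.2 (Lower bound).** *Let $D$ separate scores.*

*(a) Every valid tolerance satisfies, for all integers $n\ge1$ and $b\ge0$,*

$$\mathbb P_\delta\Big(\max_{t\le n}\widehat B_t\ge b\Big)\le\alpha+\frac{4\delta^2n+\frac13}{b+1}.$$

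*(b) For every $\eta>0$, every valid tolerance has $\mathbb P_\delta(\widehat B_n\ge(\mathrm{KL}_\delta+\eta)n)\le\alpha+o(1)$. Hence $\rho^*(D,\delta)\le\mathrm{KL}_\delta$.*

*(c) If some cost in Eq. (2) is below $1$, then on the fair bank an attacker can make the betting tolerance issue a false statement with probability arbitrarily close to one.*

Part (c) applies to the replacement cost as soon as one bet is at most $0.92$. On a fixed order, a small bet $\lambda$ needs a charge of only about $\lambda$ per flip. Here it needs at least a full nat. No test of the records can detect the attacks behind this corollary, because their records have exactly the law $\mathbb P_\delta$.

### 5.2 The pyramid

**Theorem 5.3 (Rate on the pyramid).** *Let $D$ be the pyramid and $\rho_\triangle=\frac12-\sqrt{\frac14-\delta^2}$. Then $\widehat B^\triangle_t$ is valid, and $\widehat B^\triangle_t/t\to\rho_\triangle$ almost surely under $\mathbb P_\delta$. No valid tolerance that depends only on $(t,S_t)$ has a larger rate. Among all valid tolerances,*

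$$\delta^2\le\rho_\triangle\le\rho^*(D,\delta)\le\mathrm{KL}_\delta=2\delta^2+O(\delta^4).$$

The order $\delta^2$ in Corollary 5.2 therefore cannot be lowered for the class of designs that separate scores.

### 5.3 Two items per step suffice

The pyramid needs a bank of quadratic size. The next theorem shows that a bank twice as long as the test can be worse.

**Theorem 5.4 (Exact worst-case rate).** *Fix $M\in\{1,2,\dots,\infty\}$ and $\delta\in(0,\frac12)$.*

*(a) The tolerance $\widehat B^M_t$ is valid for every design of width $M$, and $\liminf_t\widehat B^M_t/t\ge\rho_M$ almost surely under $\mathbb P_\delta$.*

*(b) For almost every random design of width $M$, every tolerance valid for that design satisfies $\mathbb P_\delta(\limsup_t\widehat B_t/t>\rho_M)\le\alpha$. Hence the minimum of $\rho^*(D,\delta)$ over designs of width $M$ is $\rho_M$.*

*(c) We have $\rho_1=\delta$ and $\rho_\infty=h^{-1}(\mathrm{KL}_\delta)$. For fixed $M\ge2$, as $\delta\to0$,*

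$$\rho_M=(1+o(1))\,\frac{1}{1-1/M}\cdot\frac{\delta^2}{\log(1/\delta)}.$$

The tolerance in (b) may be tailored to both the design and $\delta$. Going from one item per step to two loses an unbounded factor as $\delta\to0$. All further adaptivity loses only a factor $2+o(1)$.

### 5.4 Queues restore the rate

**Proposition 5.5 (Queues).** *If $D$ has $M<\infty$ queues, then $\widehat B^{\rm q}_t$ is valid, and $\widehat B^{\rm q}_t/t\to\delta=\rho^*(D,\delta)$ almost surely under $\mathbb P_\delta$.*

Consider two lists of items and a rule that picks one list at each step. If the item passed over is discarded, the rate can fall to about $2\delta^2/\log\frac1\delta$. If it waits for a later step, the rate is $\delta$ under every rule.

## 6 Conclusion and Discussion

On a fixed order, foresight does not lower the optimal rate of a corruption tolerance. Under adaptive selection it can lower the rate from $\delta$ to order $\delta^2$ or below, for every method. A platform can avoid this by drawing items from finitely many fixed queues.

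**Limitations.** The lower bounds use only the fair bank, so they persist under larger nulls and stronger attackers. They concern the stated designs, and we make no claim about a particular deployed selection rule. The attacks may flip wins as well as losses, and we do not bound their running time. Our certificates assume independent binary values and do not cover inserted records. On the pyramid, the constant for tolerances that use the order of the records remains open between $1$ and $2$.

## Appendix A: Proofs

### A.1 Proof of Theorem 5.1

*The lanes are independent fair walks.* By Eq. (3), $Z^k_{t+1}=Z^k_t+Y^k_{t+1}$. At time $t$, distinct owners have distinct scores. Since $D$ separates scores, they read distinct items, none of which was read earlier. All other lanes use fresh coins. So the $Y^k_t$ are independent fair bits, and $\mathbb P(\kappa=r+1)=\pi(1-\pi)^r$ for $r\ge0$.

*Tracing the output.* Put $k_n=\kappa$ and $k_{t-1}=o_{t-1}(k_t)$. Then $1=k_0\le k_1\le\dots\le k_n$. Backward induction on Eq. (3) gives

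$$W_{\le t}=H^{k_t}_t,\qquad W_t=Y^{k_t}_t,\qquad S_t=Z^{k_t}_t .$$

If $k_{t-1}=k_t$, then lane $k_t$ is its own owner at time $t-1$. In that case $W_t=X_{D(W_{<t})}$ and step $t$ is not a flip. Let $J_j$ indicate that $j$ occurs among $k_0,\dots,k_n$. Then

$$N_n\le\#\{t:k_{t-1}<k_t\}=\sum_{j<\kappa}J_j. \tag{5}$$

*The law of the output.* Let $\mathcal B_t$ be generated by all $Z^k_s$ with $s\ge t$ and $k\ge1$. The variables $k_t$, $S_n$ and $W_{t+1},\dots,W_n$ are $\mathcal B_t$-measurable. For independent fair walks, $\mathbb P(Y^k_t=1\mid\mathcal B_t)=Z^k_t/t$. Hence

$$\mathbb P(W_t=1\mid S_n,W_{t+1},\dots,W_n)=S_t/t .$$

This is sampling without replacement, so $W_{\le n}$ is uniform given $S_n$. Also, $S_n=Z^\kappa_n$ has the law $\mathrm{Bin}(n,\frac12)$ conditioned on $A$. The first claim follows.

*The number of lanes used.* Condition on $\kappa$ and fix $j<\kappa$. The joint law of the walks is invariant under permutations of lanes $1,\dots,j$. Define

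$$\tau=\max\{t:k_t\le j\}<n,\qquad C=\{i\le j:Z^i_\tau=Z^{k_{\tau+1}}_\tau\}\ne\emptyset .$$

Each step of the backward recursion takes the smallest lane at a given score. Permuting lanes $1,\dots,j$ does not change whether one of them is at that score. If none is, it does not change the smallest lane either. So the permutation preserves $\tau$ and $(k_t)_{t>\tau}$, and therefore $J_{j+1},\dots,J_{\kappa-1}$. It maps $C$ to its image.

Now $k_\tau=\min C$, so $J_j=1$ exactly when $C=\{j\}$. The $j$ events $C=\{i\}$ are disjoint, and they are equally likely given $\kappa,J_{j+1},\dots,J_{\kappa-1}$. Therefore

$$\mathbb P(J_j=1\mid\kappa,J_{j+1},\dots,J_{\kappa-1})\le1/j .$$

Reveal the $J_j$ in decreasing order of $j$. This shows that the sum in Eq. (5) is stochastically dominated by $\Sigma=\sum_{j<\kappa}\xi_j$, where the $\xi_j\sim\mathrm{Bern}(1/j)$ are independent of each other and of $\kappa$. By the binomial series, for $z\in[0,1]$,

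$$\mathbb E z^\Sigma=\sum_{r\ge0}\pi(1-\pi)^r\prod_{j=1}^r\frac{j-1+z}{j}=\pi^{1-z}=e^{(z-1)\log(1/\pi)} .$$

So $\Sigma$ is Poisson with mean $\log\frac1\pi$. ∎

### A.2 Proof of Corollary 5.2

Suppose that an attack on the fair bank gives $W_{\le n}$ the law $\mathbb P_\delta$. If $\max_{t\le n}\widehat B_t\ge b$ and $N_n\le b$, a false statement occurs. So every valid tolerance satisfies

$$\mathbb P_\delta\Big(\max_{t\le n}\widehat B_t\ge b\Big)\le\alpha+\mathbb P(N_n>b). \tag{6}$$

*(a)* Let $G(x)=(2p)^x(2-2p)^{n-x}$. With $\beta\sim\mathrm{Bin}(n,\frac12)$, put $\pi(u)=\mathbb P(G(\beta)>u)$. This is a probability density on $(0,\infty)$, because $\mathbb EG(\beta)=1$. Its mean is $\frac12\mathbb EG(\beta)^2=\frac12(1+4\delta^2)^n$.

The attacker draws $u$ from this density and splices with $A=\{x:G(x)>u\}$. A history $w$ is then played with probability

$$\int_0^{G(S(w))}\pi(u)\,\frac{2^{-n}}{\pi(u)}\,du=2^{-n}G(S(w)),$$

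which is its probability under $\mathbb P_\delta$. A density on $(0,\infty)$ with mean $\mu$ has entropy at most $1+\log\mu$. Theorem 5.1 thus gives

$$\mathbb EN_n\le\int\pi(u)\log\frac1{\pi(u)}\,du\le1-\log2+n\log(1+4\delta^2)\le\tfrac13+4\delta^2n .$$

Apply Markov's inequality in Eq. (6).

*(b)* The attacker draws $x\sim\mathrm{Bin}(n,p)$ and splices with $A=\{x\}$. The output again has the law $\mathbb P_\delta$. By Stirling's formula, $n^{-1}\log\frac1\pi\to\mathrm{KL}_\delta$ in probability. Theorem 5.1 and Chebyshev's inequality give $\mathbb P(N_n>(\mathrm{KL}_\delta+\eta)n)\to0$. Apply Eq. (6).

*(c)* Let $c_k<1$ and run the attack of (b) with $\delta=\lambda_k/4$. The product for bet $k$ in Eq. (2) equals $G(S_n)$, and $n^{-1}\log G(S_n)\to\mathrm{KL}_\delta$ in probability. Thus

$$\widehat B_n\ge\big\lfloor\log(\alpha v_kG(S_n))/c_k\big\rfloor=n\,\mathrm{KL}_\delta/c_k+o_{\mathbb P}(n).$$

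Since $c_k<1$, this exceeds $N_n$ with probability tending to one. ∎

### A.3 Proof of Theorem 5.3

Give the horizontal edges of $\mathbb Z_+^2$ independent $\mathrm{Bern}(\frac12)$ weights, and the vertical edges weight $0$. Let $T(x,y)$ be the least weight of an up-right path from the origin to $(x,y)$. We use the theorem of Seppäläinen (1998): for $x\ge y>0$, almost surely,

$$k^{-1}T(\lfloor kx\rfloor,\lfloor ky\rfloor)\to\tfrac12(\sqrt x-\sqrt y)^2 .$$

Subadditivity gives $\mathbb ET(kx,ky)\le k\,\mathbb ET(x,y)$ for integers. Hence, for integers $0<b\le t/2$,

$$\mathbb ET(t-b,b)\ge\tfrac t2-\sqrt{b(t-b)} . \tag{7}$$

For $b=0$ this holds with equality.

*Reduction.* Write $X_{t,l}$ for the value of the item given at step $t$ after $l$ losses. Let $\Lambda_t(b)$ be the fewest losses in a history of length $t$ with $f(w)\le b$, and set $\Lambda_t(-1)=\infty$. The map $l\mapsto l+1-X_{t,l}$ is nondecreasing, and a win can always be appended with at most one flip. So

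$$\Lambda_t(b)=\min\big\{\Lambda_{t-1}(b)+1-X_{t,\Lambda_{t-1}(b)},\ \Lambda_{t-1}(b-1)\big\},\qquad\Lambda_0(b)=0 .$$

By induction, $\Lambda_t(b)$ is nonincreasing in every item value. The fair bank is therefore the worst null for its lower tail.

The item value in the recursion matters only if $\Lambda_{t-1}(b)<\Lambda_{t-1}(b-1)$. The indices $b$ with this property read distinct fresh items. On the fair bank we may thus replace $1-X_{t,\Lambda_{t-1}(b)}$ by independent fair bits indexed by $(t,b)$, without changing the law. The result is the recursion for $T$. So $\Lambda_t(b)$ has the law of $T(t-b,b)$.

*Validity and rate.* A false statement with $\widehat B^\triangle_t=b$ forces $\Lambda_t(b)\le t-S_t$. By Eq. (7), it then forces

$$\Lambda_t(b)\le\mathbb ET(t-b,b)-\sqrt{t\ell_t/2}.$$

Each of the at most $t$ columns of horizontal edges changes $T$ by at most $1$. McDiarmid's inequality bounds the probability of the display by $e^{-\ell_t}$. Summing over $b$ and $t$ gives at most $\alpha$. The rate follows from $S_t/t\to p$ and $\rho_\triangle(1-\rho_\triangle)=\delta^2$.

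*Tolerances that use only counts.* Fix $\eta\in(0,1)$, and put $m=\lfloor(1-\eta)n\rfloor$ and $b=\lfloor\rho_\triangle m\rfloor$. On the fair bank, the attacker first plays a history that attains $\Lambda_m(b)$. By Seppäläinen's theorem, its score is $pm+o_{\mathbb P}(n)$.

The attacker then draws $x\sim\mathrm{Bin}(n,p)$. With probability tending to one, $0\le x-S_m\le n-m$, so it can choose the remaining outcomes to make $S_n=x$. It uses at most $(\rho_\triangle+\eta)n+1$ flips. Every valid function of $(n,S_n)$ therefore has

$$\mathbb P_\delta\big(\widehat B_n\ge(\rho_\triangle+2\eta)n\big)\le\alpha+o(1).$$

Let $\eta\to0$. The upper bound for general tolerances is Corollary 5.2(b). ∎

### A.4 Proof of Theorem 5.4(a)

Couple the null bank with a fair bank $X'\ge X$, independently across items. Let $U_s$ be the mean of row $s$ of $X'$, and put $U_s=\frac12$ if $M=\infty$. Fix $\theta\ge0$ and $c>0$. The function $\phi$ is affine and satisfies $1\le\phi(1)/\phi(0)\le e^\theta$.

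Put $g(w)=e^{\theta S(w)-cf(w)}$ and

$$\Gamma_t=\sum_{|w|=t}g(w)\Big/\prod_{s\le t}\phi(U_s).$$

For $|w|=t-1$ and $e=D(w)$, we have $g(w0)+g(w1)=g(w)\phi(X_e)$. The term of $w$ in $\Gamma_{t-1}$ is independent of $(X_e,U_t)$. For finite $M$ this holds because it involves only earlier rows. For $M=\infty$ it holds because $D$ repeats no item along $w$. Moreover $\mathbb E[X'_e\mid U_t]=U_t$, so

$$\mathbb E\frac{\phi(X_e)}{\phi(U_t)}\le\mathbb E\frac{\phi(X'_e)}{\phi(U_t)}=1 .$$

Hence $\mathbb E\Gamma_t\le1$. By Markov's and Hoeffding's inequalities, each of the events

$$\Gamma_t>e^{\ell_t},\qquad\sum_{s\le t}\log\phi(U_s)>t\psi_M(\theta,c)+\theta\sqrt{t\ell_t/2} \tag{8}$$

has probability at most $e^{-\ell_t}$.

Now fix $t$ and a score $x$ at which the published tolerance is $b\ge0$. By the definition of $\widehat B^M_t$, we can choose $(\theta,c)$, depending only on $(t,x)$, with

$$\theta x-cb>t\psi_M(\theta,c)+\theta\sqrt{t\ell_t/2}+\ell_t .$$

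A false statement at time $t$ and score $x$ gives $g(W_{\le t})\ge e^{\theta x-cb}$. One of the events in Eq. (8) must then occur. The total probability is at most $\sum_t2(t+1)e^{-\ell_t}=\alpha$.

Under $\mathbb P_\delta$ we have $S_t/t\to p$. So $\liminf_t\widehat B^M_t/t\ge(\theta p-\psi_M(\theta,c))/c$ for every $(\theta,c)$. Take the supremum. ∎

### A.5 A variational formula

Write $\beta_u(v)=u^v(1-u)^{1-v}$. A *kernel* $\nu$ is a law of $(U,V,Y)$ in which $U$ is as in Section 4.2, $V,Y\in\{0,1\}$, and $\beta_U(V)>0$. It describes the mean of a row, the value of the selected item and the reported outcome. Put

$$a(u,v,y)=\frac{\nu(v,y\mid u)}{\beta_u(v)},\qquad F(\nu)=\mathbb E_\nu\log a(U,V,Y).$$

**Lemma A.1.** $\rho_M=\inf\{\nu(V\ne Y):\ \nu(Y=1)=p,\ F(\nu)<0\}$.

*Proof.* The kernels form a compact polytope, on which $F$ is convex and continuous. The kernel $\nu_0(v,y\mid u)=\beta_u(v)\beta_p(y)$ lies in its relative interior. It has $\nu_0(Y=1)=p$ and $F(\nu_0)=-h(p)<0$. Mixing with $\nu_0$ shows that the infimum is unchanged if we allow $F\le0$. The kernel $\nu_0$ also verifies Slater's condition, so Lagrange duality applies.

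Since $F$ is bounded, we may restrict its multiplier to positive values $1/c$. Write the other multiplier as $\theta/c$. The Gibbs variational principle, applied for each $u$, gives

$$\min_\nu\Big\{\nu(V\ne Y)+\frac{F(\nu)}c-\frac\theta c\big(\nu(Y=1)-p\big)\Big\}=\frac{\theta p-\psi_M(\theta,c)}c .$$

For $\theta<0$ this is negative, as the kernel with $Y=V\sim\mathrm{Bern}(U)$ shows. The supremum over the remaining multipliers is $\rho_M$. ∎

### A.6 Proof of Theorem 5.4(b)

Fix a kernel $\nu$ with $\nu(Y=1)=p$ and $F(\nu)<0$, and let $\varepsilon=\nu(V\ne Y)$. Fix $m\ge1$. Use the kernel $\nu_t=\nu_0$ for $t\le m$ and $\nu_t=\nu$ afterwards, with corresponding functions $a_t$.

*A planted law.* Given $D$, define a law $\mathbb Q_m$ of the bank and the records as follows. Draw independent triples $(U_t,V_t,W_t)\sim\nu_t$. Fill row $t$ uniformly among the binary vectors that have mean $U_t$ and value $V_t$ at $D(W_{<t})$. On the tree, row $t$ consists of the items of histories of length $t-1$. There we put $V_t$ at $D(W_{<t})$ and fair bits elsewhere.

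Under $\mathbb Q_m$ the records have the law $\mathbb P_\delta$, and $N_t/t\to\varepsilon$ almost surely. Relative to the fair bank, the first $n$ rows have density

$$\mathcal Z_n=\sum_{|w|=n}L(w),\qquad L(w)=\prod_{t\le|w|}a_t\big(U_t,X_{D(w_{<t})},w_t\big).$$

Here $U_t$ is the mean of row $t$, or $\frac12$ on the tree.

*The planted bank is nearly fair.* Take the bank to be fair and $D$ to be the random design. Given $(U_t)_{t\ge1}$, the variables $X_{D(w)}$ are independent over $w$, with laws $\mathrm{Bern}(U_{|w|+1})$. We have

$$\mathcal Z_t-\mathcal Z_{t-1}=\sum_{|w|=t-1}L(w)(\zeta_w-1),\qquad\zeta_w=\sum_ya_t(U_t,X_{D(w)},y).$$

Condition on $(U_t)_{t\ge1}$ and on the values at shorter histories. The $\zeta_w$ are then independent with mean $1$, and $|\zeta_w-1|$ is at most a constant $C_M$. For $t\le m$ they equal $1$. For $s\in(1,2]$, the Cauchy–Schwarz inequality gives

$$\mathbb E|\mathcal Z_t-\mathcal Z_{t-1}|\le C_M\,\mathbb E\Big(\sum_{|w|=t-1}L(w)^2\Big)^{1/2}\le C_M\,\mathbb E\Big(\sum_{|w|=t-1}L(w)^s\Big)^{1/s}.$$

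Apply Jensen's inequality given $(U_t)_{t\ge1}$. The conditional mean of the last sum factorizes over steps. For $t>m$ we obtain the bound $C_M\gamma_0^m\gamma(s)^{t-1-m}$, where

$$\gamma_0=(p^s+(1-p)^s)^{1/s}<1,\qquad\gamma(s)=\mathbb E\Big(\sum_{v,y}\beta_U(v)\,a(U,v,y)^s\Big)^{1/s}.$$

Since $\gamma(1)=1$ and $\gamma'(1)=F(\nu)<0$, we can fix $s$ with $\gamma(s)<1$.

Let $\eta_m(D)=\sum_t\mathbb E[\,|\mathcal Z_t-\mathcal Z_{t-1}|\mid D]$. Then

$$\mathbb E\eta_m(D)\le\frac{C_M\gamma_0^m}{1-\gamma(s)} .$$

This is summable in $m$, so $\eta_m(D)\to0$ for almost every $D$. For each $D$, the planted and fair laws of the first $n$ rows are within total variation $\eta_m(D)$ for every $n$. The same therefore holds for the whole bank.

*The attack.* Fix a design with $\eta_m(D)\to0$ and a tolerance valid for it. Facing the fair bank, the attacker samples the records from their conditional law under $\mathbb Q_m$ given the bank. The resulting joint law is within total variation $\eta_m(D)$ of $\mathbb Q_m$. So a false statement has $\mathbb Q_m$-probability at most $\alpha+\eta_m(D)$. Because $N_t/t\to\varepsilon$ under $\mathbb Q_m$,

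$$\mathbb P_\delta\big(\limsup\nolimits_t\widehat B_t/t>\varepsilon\big)\le\alpha+\eta_m(D).$$

Let $m\to\infty$. Then use Lemma A.1 to take a sequence of kernels with $\varepsilon\downarrow\rho_M$. This excludes only countably many null sets of designs, none of which depends on the tolerance. ∎

### A.7 Proof of Theorem 5.4(c)

For $M=1$ we have $V=U$, and $F$ is minus the conditional entropy of $Y$ given $U$. Every kernel with $\nu(Y=1)=p$ has $\nu(V\ne Y)\ge\delta$. Flipping each loss with probability $2\delta$ attains this with $F<0$. So $\rho_1=\delta$.

For $M=\infty$, we have $\phi(\frac12)=\frac12(1+e^\theta)(1+e^{-c})$. Maximizing over $\theta$ gives

$$\rho_\infty=\sup_{c>0}\frac{\mathrm{KL}_\delta-\log(1+e^{-c})}{c}.$$

This equals $h^{-1}(\mathrm{KL}_\delta)$, because $h(\varepsilon)=\inf_{c>0}\{c\varepsilon+\log(1+e^{-c})\}$ on $(0,\frac12]$.

Now let $M\ge2$. Put $\sigma^2=\mathbb E[U(1-U)]=\frac14(1-1/M)$ and $r=\delta^2/(4\sigma^2\log\frac1\delta)$. We show that $\rho_M/r\to1$.

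*From below.* We have $\phi(u)\le(1-u+ue^\theta)(1+e^{\theta-c})$, and therefore

$$\psi_M(\theta,c)\le\tfrac\theta2+\tfrac{\sigma^2\theta^2}2+O(\theta^3)+e^{\theta-c}.$$

Take $\theta=\delta/\sigma^2$ and $e^{-c}=\delta^2/\log\frac1\delta$. The numerator in Eq. (4) is then at least $(1-o(1))\delta^2/(2\sigma^2)$, and $c=(2+o(1))\log\frac1\delta$. So $\rho_M\ge(1-o(1))r$.

*From above.* Fix $\eta>0$, and put $\varepsilon=(1+\eta)r$ and $\delta'=\delta/(1-2\varepsilon)$. For small $\delta$, define a kernel by

$$\nu(V=1\mid U)=U+\delta'U(1-U)/\sigma^2,$$

with $Y$ obtained by flipping $V$ independently with probability $\varepsilon$. Then $\nu(Y=1)=p$. A second-order expansion of the binary relative entropy gives

$$F(\nu)=(1+o(1))\frac{\delta^2}{2\sigma^2}-h(\varepsilon)=-(\eta+o(1))\frac{\delta^2}{2\sigma^2}<0 .$$

Lemma A.1 gives $\rho_M\le(1+\eta)r$ for small $\delta$. ∎

### A.8 Proof of Proposition 5.5

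The items used in the first $t$ steps form initial segments of the $M$ lists. There are at most $(t+1)^{M-1}$ such sets. The uncorrupted values of the set actually used sum to at least $S_t-N_t$. So a false statement at time $t$ requires one of these sets to have a sum of at least

$$\tfrac t2+\sqrt{\tfrac t2\log\big(t(t+1)^M/\alpha\big)} .$$

By Hoeffding's inequality and a union bound, this has probability at most $\alpha/(t(t+1))$. Summing over $t$ proves validity. The strong law gives the rate.

For optimality we use the attack of Khosravi and Huo, which flips each loss independently with probability $2\delta$. On the fair bank and any design, it yields the law $\mathbb P_\delta$ with $N_n\sim\mathrm{Bin}(n,\delta)$. Eq. (6) then gives $\rho^*(D,\delta)\le\delta$. ∎

## References

- J. Altschuler, V.-E. Brunel and A. Malek (2019). Best arm identification for contaminated bandits. *Journal of Machine Learning Research* 20.
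- M. V. X. Ferreira, A. Ganesh, J. Hourigan, H. Huh, S. M. Weinberg and C. Yu (2024). Computing optimal manipulations in cryptographic self-selection proof-of-stake protocols. arXiv:2406.15282.
- D. Goc and G. Flamich (2024). On channel simulation with causal rejection samplers. *IEEE International Symposium on Information Theory*.
- V. Hofmann et al. (2025). Fluid language model benchmarking. arXiv:2509.11106.
- F. Jelinek (1969). Tree encoding of memoryless time-discrete sources with a fidelity criterion. *IEEE Transactions on Information Theory* 15.
- J.-P. Kahane and J. Peyrière (1976). Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics* 22.
- S. Karlin and J. McGregor (1959). Coincidence probabilities. *Pacific Journal of Mathematics* 9.
- H. Khosravi and X. Huo (2026). Certified corruption budgets: anytime-valid leaderboard claims under adaptive rigging. arXiv:2610.10597.
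- F. M. Lord (1970). Some test theory for tailored testing. In *Computer-Assisted Instruction, Testing, and Guidance*.
- A. Rényi (1962). Théorie des éléments saillants d'une suite d'observations. *Annales scientifiques de l'Université de Clermont* 8.
- A. Saha and A. Ramdas (2026). Beyond least-favorable distribution pairs: asymptotically instance-optimal robust hypothesis testing. arXiv:2611.02130.
- T. Seppäläinen (1998). Exact limiting shape for a simplified model of first-passage percolation on the plane. *Annals of Probability* 26.
- S. Truong et al. (2025). Reliable and efficient amortized model-based evaluation. arXiv:2503.13335.
- B. Vető and B. Virág (2023). The geometry of coalescing random walks, the Brownian web distance and KPZ universality. arXiv:2305.15246.
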